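# Nearest-neighbor Hubs in Graphs without High Degree Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph search systems often answer a query with the $k$ nodes of highest degree-normalized personalized pagerank. Normalizing by degree, and turning high degree nodes into sinks, both limit the influence of popular nodes. We ask how popular a node can still be: in an undirected graph of bounded degree, how many top-$k$ lists can contain the same node? The best earlier bound we know is exponential in $k$. We prove that for every fixed restart probability $\alpha\le 1/2$ the answer is $k^{(1/2+o(1))\log_2 k}$, and that trees attain it. We also determine the dependence on $\alpha$. Frequent restarts allow larger hubs, and the answer is polynomial in $k$ exactly when $\alpha\le k^{-2}2^{O(\sqrt{\log k})}$. The polynomial bound is uniform as $\alpha\to0$, so it also covers hitting times to the query. Two consequences follow for disk-resident search. Introducing sinks can raise the size of the largest hub from polynomial to quasi-polynomial. Clustering around random anchors of density $p$ has worst-case expected cluster size $(1/p)^{(1/2+o(1))\log_2(1/p)}$, which drops to a polynomial when $\alpha\le p^2$.

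## 1 Introduction

Recommendation, link prediction and graph search all rely on short lists of nodes that are close to a query. Such lists are useful only if they depend on the query. A node that appears in a great many of them is called a *hub*. Hubs make recommendations repetitive and give reverse nearest-neighbor queries large answers. They also attract oversized clusters when they are chosen as cluster centers.

The obvious suspects are the nodes of high degree, and Sarkar and Moore [6] deal with them in two ways. They divide personalized pagerank by the degree of the target, and they turn high degree nodes into sinks. They then assign every node to its closest random anchor, aiming at clusters that fit on a disk page. Their analysis bounds additive errors in the scores. It leaves open a basic question about the rankings: once the high degree nodes are gone, can there still be hubs?

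In a Euclidean space of fixed dimension, Stone's lemma [7] says that a point is among the $k$ nearest neighbors of only $O(k)$ others. Our first contribution is the corresponding theorem for personalized pagerank. With a fixed restart probability the worst case is quasi-polynomial in $k$, and we find the leading constant in the exponent.

Our second contribution concerns the restart probability. One might expect long walks to forget their origin and favor the same few nodes. This does happen for unnormalized pagerank. After normalization the worst case moves the other way. Once walks last about $k^2$ steps, no node is in more than polynomially many lists, however large the graph is and however long the walks are.

Finally, we apply these bounds to the sink transformation and to the RWDISK clustering algorithm of [6].

Section 2 gives definitions and earlier work. Sections 3.1 and 3.2 present the upper bounds, and section 3.3 presents the matching construction. Section 4 derives the consequences. Complete proofs are in the appendix.

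## 2 Background and Related Work

Graphs are finite, connected, undirected and unweighted. Node $x$ has degree $d_x\le\Delta$, where $\Delta\ge3$. We write $\log$ for $\log_2$, and assume $0<\alpha\le1/2$ unless stated otherwise.

PERSONALIZED PAGERANK. Consider a random walk that stops with probability $\alpha$ before each step. $PPV(x,y)$ is the probability that the walk from $x$ stops at $y$, and $f(x,y)$ is the probability that it ever visits $y$. The score used in [6] is $s(x,y)=PPV(x,y)/d_y$. Let $D$ and $A$ be the degree and adjacency matrices, and let $\kappa=\alpha/(1-\alpha)$. Then

$$s=\kappa g,\qquad g=M^{-1},\qquad M=(1+\kappa)D-A .$$

We use four standard facts. The first three follow from reversibility and the Markov property. The fourth follows by summing $Mg=I$ over $U$.

* **(P1)** $s(x,y)=s(y,x)=f(x,y)s(y,y)$. Also $\alpha/\Delta\le s(y,y)\le1$ and $\sum_y s(x,y)\le1$.
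* **(P2)** $s(x,z)\ge f(x,y)s(y,z)$. Hence $s(x,z)\ge s(x,y)s(y,z)$, and $s(x,z)\ge s(y,z)/(2\Delta)$ when $x$ and $y$ are adjacent.
* **(P3)** Let $e(y)$ be the probability that $y$ is the first node outside a set $T$ visited by the walk from $i$. Then $g(i,x)=\sum_y e(y)g(y,x)$ for all $x\notin T$.
* **(P4)** If $i\in U$, then
$$\sum_{\text{edges }uv,\ u\in U,\ v\notin U}\big(g(i,u)-g(i,v)\big)=1-\kappa\sum_{u\in U}d_u\,g(i,u).$$

SINKS. A walk that reaches a sink visits no further node. When there are sinks, we leave them out of the lists and work in one connected component of the remaining nodes. Only those nodes need have degree at most $\Delta$. The matrix $M$ is replaced by its principal submatrix on the component, and (P1)–(P3) still hold. Graphs have no sinks unless we say so.

DISCOUNTED HITTING TIME. The $\alpha$-discounted hitting time satisfies $h_\alpha(x,i)=(1-f(x,i))/\alpha$ [6, theorem 3.5]. By (P1), ranking nodes $x$ by decreasing $s(i,x)$ is the same as ranking them by increasing $h_\alpha(x,i)$. As $\alpha\to0$, $h_\alpha$ tends to the ordinary hitting time $H$.

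HUBS. Fix a node $j$, and let

$$S_i=\{x: s(i,x)>s(i,j)\}.$$

We call $i\ne j$ a *reverse $k$-neighbor* of $j$ if $|S_i|\le k$. Since $i\in S_i$, this says that $j$ is among the $k$ best nodes other than $i$, with ties resolved in favor of $j$. Our constructions also work with ties resolved against $j$. Let $\mathrm{Hub}(k,\alpha,\Delta)$ be the largest possible number of reverse $k$-neighbors of a node.

Every $x\ne i$ has a neighbor with a strictly larger value of $s(i,\cdot)$. This absence of local maxima underlies local search algorithms such as [11]. It puts every reverse $k$-neighbor within $k$ hops of $j$, so $\mathrm{Hub}\le\Delta^k$. We know of no better earlier bound.

Hubs in high-dimensional data were studied in [5]. The closest work to ours is by Suzuki et al. [8], who give a centering argument and experiments suggesting that Laplacian-based kernels can reduce hubs. In the other direction, von Luxburg et al. [9] show that hitting and commute times in many large graphs reflect little more than degrees. Algorithms for top-$k$ and reverse top-$k$ pagerank queries appear in [10, 11, 12].

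Our proofs borrow two known tools. One is the logarithm of a Green function as a distance [2, 3]. The other is equilibrium measures from discrete potential theory [4]. Sweeping through nodes in order of score is also standard [1].

## 3 Proposed Work

The main theorem covers the whole range of restart probabilities up to $1/2$.

**Theorem 3.1.** *Fix $\Delta\ge3$. For $k\ge2$ and $0<\alpha\le1/2$, put $\Lambda=\log(4+k\sqrt\alpha)$. Then*

$$\max\Big\{\log k,\ \tfrac12\Lambda^2-O(\Lambda\log\Lambda)\Big\}\ \le\ \log \mathrm{Hub}(k,\alpha,\Delta)\ \le\ \tfrac12\Lambda^2+O(\Lambda\log\Lambda+\log k).$$

*The implied constants depend only on $\Delta$.*

In particular, hubs are polynomially bounded if and only if $\Lambda=O(\sqrt{\log k})$. Table 1 lists the main cases.

| Restart probability | Largest hub |
|---|---|
| fixed | $k^{(1/2+o(1))\log k}$ |
| $k^{-\gamma}$, for fixed $0<\gamma<2$ | $k^{((2-\gamma)^2/8+o(1))\log k}$ |
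| at most $k^{-2}2^{O(\sqrt{\log k})}$ | $k^{\Theta(1)}$ |

Table 1: Worst-case number of top-$k$ lists containing one node, in graphs of bounded degree.

### 3.1 Counting Hubs Scale by Scale

The first upper bound allows sinks. It therefore applies to any undirected graph once the nodes of degree above $\Delta$ have been made sinks.

**Theorem 3.2.** *Let $\beta=\ln(2\Delta)$. If there are no sinks, we may instead take $\beta=4\Delta\sqrt\alpha$. Put $\lambda=\log(256+\beta k)$. Every node has at most*

$$(k\Delta/\alpha)^{O(1)}\;2^{\lambda^2/2+O(\lambda\log\lambda)}$$

*reverse $k$-neighbors. The implied constants are absolute.*

Define

$$\ell(x,y)=-\ln s(x,y),\qquad r(x)=\ell(x,j),\qquad E=6\ln(k\Delta/\alpha).$$

By (P1) and (P2), $\ell$ is nonnegative and symmetric, and it satisfies the triangle inequality. A score is a sum over many paths, so $\ell$ need not be close to additive along any one of them. For a reverse neighbor, however, a nearly additive route exists.

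**Lemma 3.3.** *Every reverse $k$-neighbor $i$ has a route, meaning a sequence of adjacent nodes, from $i$ to a node $y$ with $r(y)\le E$ and with the following property. Whenever $x$ occurs no later than $z$ on the route,*

$$\ell(i,x)+\ell(x,z)+r(z)\le r(i)+E. \tag{1}$$

We also need to know that scores cannot fall too quickly down a list.

**Lemma 3.4.** *Suppose the component has more than $k$ nodes. For any node $x$ and any $m\le k$, the $(m+1)$-th smallest value of $\ell(x,\cdot)$ is at most $\beta m+E$.*

The intuition for theorem 3.2 is as follows. Suppose several routes pass through the same place at distance $t$ from $j$. The list of any one of their owners then contains all of these routes, out to distance almost $2t$. Each separate branch uses about $t/\beta$ places in that list. So the number of branches grows by a factor of at most about $\beta k/t$ when $t$ doubles. The product of these factors over $t=1,2,4,\dots,\beta k$ is about $2^{\lambda^2/2}$.

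### 3.2 Effect of a Small Restart Probability

Theorem 3.2 deteriorates as $\alpha\to0$. Scores then become nearly constant, and the ranking depends on differences far smaller than the error $E$. A different argument is needed.

**Theorem 3.5.** *If $\alpha\le1/(4\Delta k^2)$, every node has $O((k\Delta)^{19})$ reverse $k$-neighbors.*

For vectors $\mu,\nu$, write $\langle\mu,\nu\rangle=\mu^Tg\nu$ and $\|\mu\|^2=\langle\mu,\mu\rangle$. When $\nu$ is a probability vector, $\|\nu\|^2$ is the average value of $g$ between two independent samples from $\nu$. The first lemma says that many nodes which are close to $j$ are, on average, equally close to one another.

**Lemma 3.6.** *Let $Q$ be a set of $N$ nodes with $g(i,j)\ge c'$ for all $i\in Q$. There is a probability vector $\nu$ on $Q$, with entries at most $2/N$, such that $\|\nu\|^2\ge c'$.*

The second says that reverse neighbors fall short of this by a margin that does not depend on $\alpha$.

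**Lemma 3.7.** *Let $\alpha\le1/(4\Delta k^2)$, and put*

$$q=2k\Delta,\qquad \tau=\frac1{12q^3},\qquad \delta=\frac{\tau^2}{64\Delta},\qquad \zeta=\frac{\tau^3}{1024q^3}.$$

*Let $\nu$ be a probability vector with entries at most $\zeta$, supported on reverse $k$-neighbors $i$ with $g(i,j)\le c$. Then $\|\nu\|^2<c-\delta$.*

Together the lemmas limit the number of reverse neighbors whose values $g(i,j)$ lie in any interval of length $\delta$. Polynomially many such intervals cover all the values.

### 3.3 Trees with Large Hubs

The lower bound uses a tree that branches each time its depth roughly doubles.

**Theorem 3.8.** *Let $0<\alpha<1$, and let $L\ge1$ be an integer with $6L(L+1)^22^L\le k\sqrt\alpha$. There is a tree of maximum degree at most 3, with root $j$ and $2^{L(L+1)/2}$ leaves, in which every other node $i$ is a reverse $k$-neighbor of $j$. In fact, for each such $i$, at most $k$ nodes $x\ne j$ satisfy*

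$$s(i,x)\ge e^{-(L+1)^2/2}\,s(i,j). \tag{2}$$

To build the tree, put $w=\lceil (L+1)^2/\sqrt\alpha\,\rceil$ and $h_a=3w(2^a-1)$. All leaves are at depth $h_L$. For $a=0,\dots,L-1$, the nodes at depths $h_a,\dots,h_a+L-a-1$ have two children. Every other internal node has one child.

## 4 Results

We apply the theorems in three steps: to sinks, to related proximity measures, and to clustering. These are worst-case results, and we report no experiments.

### 4.1 Effect of Sinks

Making high degree nodes into sinks changes the scores at low degree nodes by a small additive amount [6, lemma 3.4]. Its effect on rankings can be large.

**Corollary 4.1.** *For every large $k$ and every $\alpha\le1/(28k^2)$, there is a tree of maximum degree 7 in which each node has $O(k^{19})$ reverse $k$-neighbors. After its nodes of degree 7 are made sinks, some node has $k^{(1/2-o(1))\log k}$ of them.*

Sinks stop the walk, so they can imitate a large restart probability. By theorem 3.2 the constant $1/2$ is best possible whenever $\alpha\ge k^{-O(1)}$.

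### 4.2 Other Proximity Measures

For fixed $\alpha$, the answer is insensitive to the exact choice of score.

**Corollary 4.2.** *Fix $\alpha$, $\Delta$ and $W\ge1$. For any score that is always within a factor $W$ of $s$, the largest hub has size $k^{(1/2+o(1))\log k}$. This covers ranking by $PPV(i,\cdot)$ and ranking by $h_\alpha(i,\cdot)$.*

For small $\alpha$, normalization is essential. Take a long cycle with one pendant node. As $\alpha\to0$, $PPV(i,\cdot)$ tends to the stationary distribution, so the node of degree 3 heads every unnormalized list. Theorem 3.5 rules this out for $s$, and it passes to the limit.

**Corollary 4.3.** *Fix $j$, and count the nodes $i$ for which at most $k$ nodes $x\ne j$ have $H(x,i)\le H(j,i)$. There are $O((k\Delta)^{19})$ of them. In trees of maximum degree 3 there can be $\Omega(k^{3/2}/\sqrt{\log k})$.*

Thus the linear bound of Stone's lemma fails even in this regime.

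### 4.3 Cluster Sizes in RWDISK

RWDISK assigns node $x$ to the anchor $a$ that maximizes $PPV(a,x)=d_x\,s(x,a)$. This is the first anchor in the list of $x$. One factor in the measure of cluster quality in [6] is the expected size of the cluster containing a random node.

We analyze the clustering rule with exact scores. Each node is an anchor independently with probability $p$, and ties are broken by a fixed order. If there are no anchors, all clusters are singletons.

**Corollary 4.4.** *Fix $\Delta$ and let $p\to0$. For fixed $\alpha$, the worst-case expected size of the cluster containing a random node is $(1/p)^{(1/2+o(1))\log(1/p)}$. If $\alpha\le p^2$, it is at most $(1/p)^{O(1)}$.*

By (P1), at most $1/\epsilon$ nodes give $j$ a score of $\epsilon$ or more. Very large hubs therefore involve very small scores, which the implemented RWDISK discards by rounding. The corollary shows a second purpose for rounding, which was introduced to keep files small. Without it, the clustering rule with fixed $\alpha$ has no polynomial guarantee on cluster size.

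## 5 Conclusion

Bounded degrees limit the popularity of a node to a quasi-polynomial in $k$, and this limit is attained. It becomes polynomial when the restart probability is about $k^{-2}$ or smaller, although sinks can undo the gain. We have not determined the exponent of the polynomial. For hitting times it lies between $3/2$ and $19$, and we have not tried to optimize the upper value.

## 6 Appendix

PROOF OF LEMMA 3.3. Let $e$ be the exit distribution of the walk from $i$ out of $S_i$, as in (P3). Then $s(i,j)=\sum_y e(y)s(y,j)$, with at most $k\Delta$ nonzero terms. Choose $y$ with $e(y)s(y,j)\ge s(i,j)/(k\Delta)$. Since $y\notin S_i$, (P1) gives $e(y)\le f(i,y)\le(\Delta/\alpha)s(i,j)$. Hence

$$e(y)\ge\frac{s(i,j)}{k\Delta},\qquad s(y,j)\ge\frac{\alpha}{k\Delta^2}.$$

In particular $r(y)\le E$.

Let $x,z\in S_i\cup\{y\}$. Consider the event that the walk visits $x$, then $z$, and then exits at $y$, where these times may coincide. By the Markov property, (P1) and (P2), its probability is at most

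$$f(i,x)f(x,z)f(z,y)\le\Big(\frac\Delta\alpha\Big)^3 s(i,x)\,s(x,z)\,\frac{s(z,j)}{s(y,j)} .$$

If the pair $(x,z)$ violates (1), this is less than $k\Delta^5\alpha^{-4}e^{-E}s(i,j)$. There are at most $4k^2$ pairs, and $e^E\ge4k^4\Delta^6\alpha^{-4}$. So the events for violating pairs have total probability less than $s(i,j)/(k\Delta)\le e(y)$. Some trajectory that exits at $y$ therefore contains no violating pair, and we take it as the route. $\square$

PROOF OF LEMMA 3.4. List the nodes in decreasing order of $g(x,\cdot)$, with values $g_1\ge g_2\ge\cdots$ and degrees $d_1,d_2,\dots$. The first node is $x$. For $1\le m\le k$, some edge leaves the first $m$ nodes, so (P2) gives $g_{m+1}\ge g_m/(2\Delta)$. Together with $s(x,x)\ge\alpha/\Delta$, this proves the lemma for $\beta=\ln(2\Delta)$.

Now suppose there are no sinks, and put $\omega=\sqrt{\kappa\Delta}\le\sqrt{2\alpha\Delta}$. If $\omega>1/2$, then $4\Delta\sqrt\alpha>\sqrt{2\Delta}\ge\ln(2\Delta)$, and we are done. So assume $\omega\le1/2$.

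Let $J_m=1-\kappa\sum_{a\le m}d_ag_a$. For $m\ge1$, (P4) says that $J_m$ is the total drop of $g(x,\cdot)$ across the edges leaving the first $m$ nodes. Each such drop is at least $g_m-g_{m+1}$, and by (P2) it is at most $2\Delta g_{m+1}$. Thus

$$g_m-g_{m+1}\le J_m\le 2m\Delta^2g_{m+1}.$$

Put $Y_m=J_m+\omega g_{m+1}$. Then $Y_0\ge1$ and

$$Y_{m-1}-Y_m=\kappa d_mg_m+\omega(g_m-g_{m+1})\le\omega^2g_m+\omega J_{m-1}=\omega Y_{m-1}.$$

For $1\le m\le k$ it follows that $3k\Delta^2g_{m+1}\ge Y_m\ge(1-\omega)^m\ge e^{-2\omega m}$. Since $2\omega\le4\Delta\sqrt\alpha$ and $\kappa/(3k\Delta^2)\ge e^{-E}$, the lemma follows. $\square$

PROOF OF THEOREM 3.2. We may assume that the component has more than $k$ nodes. By lemma 3.4, every reverse neighbor has $r(i)\le\beta k+E$. Put

$$\eta=\frac1\lambda\le\frac18,\qquad \rho=\frac{2(1-\eta)}{1+\eta},\qquad t_a=7E+\rho^a,\qquad \delta_a=E+\eta\rho^a\qquad(a\ge0).$$

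These are chosen so that

$$t_a-2E-2\delta_a=(t_{a+1}-t_a+2E)+\delta_{a+1}. \tag{3}$$

*Waypoints.* Let $Q_a$ be the set of reverse neighbors with $r(i)>t_a$. For $i\in Q_a$, let $x_a(i)$ be the first node on its route with $r\le t_a$. Along an edge, $r$ changes by at most $\ln(2\Delta)\le E$, so $r(x_a(i))\ge t_a-E$. From (1) we get

$$\ell(i,x_a(i))\le r(i)-t_a+2E. \tag{4}$$

Combining (1) with $r(i)\le\ell(i,x)+r(x)$ gives $\ell(x,z)\le r(x)-r(z)+E$. So for $i\in Q_{a+1}$,

$$\ell(x_{a+1}(i),x_a(i))\le t_{a+1}-t_a+2E. \tag{5}$$

*Representatives.* Let $B_a(i)=\{z:\ell(x_a(i),z)<\delta_a\}$. This ball contains its center, because $\ell(x,x)\le\ln(\Delta/\alpha)$. Choose a maximal set $N_a\subseteq Q_a$ whose balls are pairwise disjoint.

For each $i\in Q_a$ there is an $i'\in N_a$ whose ball meets $B_a(i)$. By (4) for $i'$ and the triangle inequality,

$$\ell(i',x_a(i))<r(i')-t_a+2E+2\delta_a .$$

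Recall that $S_{i'}=\{z:\ell(i',z)<r(i')\}$. By (3), this set contains every $z$ with

$$\ell(x_a(i),z)\le (t_{a+1}-t_a+2E)+\delta_{a+1}.$$

There are two cases.

* If $i\notin Q_{a+1}$, then (4) shows that $i\in S_{i'}$. Hence $|Q_a\setminus Q_{a+1}|\le k|N_a|$.
* If $i\in Q_{a+1}$, then (5) shows that $B_{a+1}(i)\subseteq S_{i'}$. The ball therefore has some number $m\le k$ of nodes. Lemma 3.4 gives $\delta_{a+1}\le\beta m+E$, so $m\ge\eta\rho^{a+1}/\beta$.

The balls of $N_{a+1}$ are disjoint and lie in the union of the sets $S_{i'}$ for $i'\in N_a$. Therefore

$$|N_{a+1}|\le\frac{\beta k}{\eta\rho^{a+1}}\,|N_a| .$$

*Counting.* By (P1), at most $e^{t_0}=(k\Delta/\alpha)^{O(1)}$ nodes have $r\le t_0$. This bounds the number of reverse neighbors outside $Q_0$. It also bounds $|N_0|$, since disjoint balls have distinct centers.

Let $\sigma=\log\rho$, so that $1-3/\lambda\le\sigma\le1$. If $Q_a$ is nonempty, then $\rho^a<\beta k$, and so $a<\lambda/\sigma\le2\lambda$. For such $a$,

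$$\log\frac{|N_a|}{|N_0|}\le a\log\lambda+\sum_{u=1}^a(\lambda-u\sigma)\le2\lambda\log\lambda+\frac{\lambda^2}{2\sigma}=\frac{\lambda^2}2+O(\lambda\log\lambda).$$

The total number of reverse neighbors is at most $e^{t_0}+k\sum_a|N_a|$, which gives the theorem. $\square$

PROOF OF LEMMA 3.6. For a nonempty set $U$, let $h(x)$ be the probability that the walk from $x$ visits $U$. The vector $Mh$ vanishes outside $U$ and is positive on $U$. Normalize it to a probability vector $\nu_U$, the equilibrium measure of $U$. Then $g\nu_U$ is a positive multiple of $h$, so it takes its maximum at every node of $U$.

For $t=1,\dots,N$, define successively

$$U_t=\Big\{i\in Q:\sum_{u<t}\nu_u(i)<1\Big\},\qquad \nu_t=\nu_{U_t}.$$

The sets $U_t$ decrease. They are nonempty, because the mass placed before step $t$ is $t-1<N$. If $t\le u$, then $\nu_u$ is supported on $U_t$, so

$$\langle\nu_t,\nu_u\rangle\ge(g\nu_t)(j)\ge c'.$$

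Each node receives total mass less than 2. Hence $\nu=\frac1N\sum_t\nu_t$ has both required properties. $\square$

TWO ESTIMATES FOR REVERSE NEIGHBORS. Apply (P4) to a set on which $g(i,\cdot)$ exceeds a threshold. All terms on the left are nonnegative, so $g(i,\cdot)$ changes by at most 1 along any edge. A reverse $k$-neighbor $i$ is within $k$ hops of $j$. Therefore

$$g(j,j)-k\le g(i,j)\le g(j,j),\qquad g(i,x)\le g(i,j)+k\,\mathbf 1[x\in S_i]. \tag{6}$$

PROOF OF LEMMA 3.7. By (6), every probability vector $\mu$ on the support of $\nu$ satisfies

$$\|\mu\|^2\le c+k^2\max_x\mu(x). \tag{7}$$

Let $C_i$ consist of $S_i$ and its neighbors, so $|C_i|\le q$. Put $\eta=\tau/(16\Delta)$, and define the set of *frequent* nodes

$$F=\big\{x:\ \nu\{i:x\in C_i\}\ge\eta\big\}.$$

Then $|F|\le q/\eta$, and the choice of constants gives

$$(|F|+1)k^2\zeta\le\delta/2. \tag{8}$$

Let $T_i=S_i\setminus F$, and let $e_i$ be the exit distribution of the walk from $i$ out of $T_i$. It is supported on $C_i\setminus T_i$. If $i\in F$, it is the unit mass at $i$.

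A walk that never stops leaves a set $T$ in expected time at most $\sum_{x\in T}d_x$ times the effective resistance from its start to the complement of $T$ (see [4, chapter 2]). For $T_i$ this is at most $k\Delta\cdot k$. So $e_i$ has total mass at least $1-\alpha\Delta k^2\ge3/4$.

Call $i$ *attached* if $e_i(y)\ge\tau$ for some $y\in F$, and *free* otherwise.

*Case 1: the free nodes have $\nu$-mass at least $1/2$.* A free node $i$ lies in $T_i$ and has $e_i(F)\le q\tau$. Its exit points outside $F$ are outside $S_i$. By (P3) and (6),

$$\|e_i\|^2=\sum_y e_i(y)g(i,y)\le c+kq\tau=c+\frac1{24q\Delta}.$$

Call free nodes $i,i'$ *separate* if $C_i\cap C_{i'}\subseteq F$. For such a pair, $i'\notin T_i$ and the support of $e_i$ avoids $T_{i'}$. Two applications of (P3) give $g(i,i')=\langle e_i,e_{i'}\rangle$.

Outside $F$, the vectors $e_i$ and $e_{i'}$ have disjoint supports of size at most $q$, and each has mass at least $1/2$. The eigenvalues of $M$ lie in $(0,3\Delta]$. Hence

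$$\|e_i-e_{i'}\|^2\ge\frac1{3\Delta}\sum_y\big(e_i(y)-e_{i'}(y)\big)^2\ge\frac1{6q\Delta}.$$

It follows that

$$g(i,i')=\tfrac12\big(\|e_i\|^2+\|e_{i'}\|^2-\|e_i-e_{i'}\|^2\big)\le c-\frac1{24q\Delta}.$$

For fixed $i$, the nodes $i'$ with $C_i\cap C_{i'}\not\subseteq F$ have mass at most $q\eta\le1/8$. So the separate pairs have $(\nu\times\nu)$-mass at least $1/4-1/8=1/8$. Using (6) for all other pairs,

$$\|\nu\|^2\le c+k^2\zeta-\frac1{192q\Delta}<c-\delta .$$

*Case 2: the attached nodes have $\nu$-mass at least $1/2$.* Assign each attached node $i$ to one $y\in F$ with $e_i(y)\ge\tau$. This gives one group for each $y\in F$. The free nodes form one further group. Discard empty groups. Let $p_y$ be the mass of a group, and let $\nu_y$ be $\nu$ conditioned on it.

If $e_i(y)>0$, then either $i=y$, or $y$ has a neighbor in $C_i\setminus F$. So for $y\in F$,

$$p_y\le\zeta+\Delta\eta\le\tau/8 .$$

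For $y\in F$, let $h_y(x)$ be the probability that $y$ is the first node of $F$ visited by the walk from $x$. Then $h_y(i)\ge e_i(y)$, so $\nu_y^Th_y\ge\tau$. Since $\sum_yh_y\le1$, at most $2/\tau$ nodes $y$ have $\nu^Th_y>\tau/2$. Their groups have total mass at most $1/4$. The other attached groups have total mass at least $1/4$, and they satisfy $(\nu_y-\nu)^Th_y\ge\tau/2$.

The vector $Mh_y$ vanishes outside $F$, and $h_y$ vanishes on $F\setminus\{y\}$. Thus $h_y^TMh_y=(Mh_y)(y)\le2\Delta$. By the Cauchy–Schwarz inequality, each of these other groups satisfies

$$\|\nu_y-\nu\|^2\ge\frac{\big((\nu_y-\nu)^Th_y\big)^2}{h_y^TMh_y}\ge\frac{\tau^2}{8\Delta}=8\delta .$$

The entries of $\nu_y$ are at most $\zeta/p_y$. Summing over all groups, and using (7) and (8),

$$\|\nu\|^2=\sum_yp_y\|\nu_y\|^2-\sum_yp_y\|\nu_y-\nu\|^2\le c+\frac\delta2-2\delta<c-\delta.\qquad\square$$

PROOF OF THEOREM 3.5. By (6), the values $g(i,j)$ of the reverse neighbors are covered by $\lceil k/\delta\rceil=O(q^7)$ intervals of the form $[c-\delta,c]$. Suppose one interval contained at least $2/\zeta$ reverse neighbors. Then lemma 3.6, with $c'=c-\delta$, would produce a vector contradicting lemma 3.7. Since $2/\zeta=O(q^{12})$, the total is $O(q^{19})$. $\square$

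PROOF OF THEOREM 3.8. Define $\theta>0$ by $(1-\alpha)\cosh\theta=1$. Since $\cosh\sqrt\alpha\le1+\alpha$, we have $\theta\ge\sqrt\alpha$, and so $\theta w\ge(L+1)^2$. The tree has $N=2^{L(L+1)/2}$ leaves, and $\ln(2N)\le(L+1)^2/2$.

Fix nodes $i$ and $x$ other than the root. Let $v$ be their lowest common ancestor. Let $h$ be the depth of $v$ and $h'$ the depth of $x$. Every walk to $i$ from $x$ or from $j$ passes through $v$, so (P1) gives

$$\frac{s(i,x)}{s(i,j)}=\frac{f(x,v)}{f(j,v)}.$$

First consider $u(z)=\cosh(\theta(h_L-\mathrm{depth}(z)))$. At every node $z$ other than the root, $(1-\alpha)$ times the average of $u$ over the neighbors is at most $u(z)$. Indeed, equality holds at leaves and at nodes with one child, and a second child lowers the average. Optional stopping gives

$$f(x,v)\le u(x)/u(v)\le2e^{-\theta(h'-h)}.$$

Next consider $\cosh(\theta\,\mathrm{depth}(z))$, which satisfies the opposite inequality at every internal node. By optional stopping, the walk from $j$ reaches depth $h$ with probability at least $1/\cosh(\theta h)$. By symmetry its first node at that depth is uniform, so $f(j,v)\ge e^{-\theta h}/N$.

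The ratio of scores is therefore at most $2Ne^{-\theta(h'-2h)}$. So (2) implies $h'\le2h+w$.

We count such nodes $x$ at a given depth $h'\in(h_a,h_{a+1}]$. If $a=0$, there are at most $2^L$ nodes at that depth. If $a\ge1$, then

$$h>(h_a-w)/2=h_{a-1}+w,$$

so $x$ and $i$ have the same ancestor at depth $h_{a-1}+w$. Since $w\ge L$, there are at most $L-a$ branching levels between that ancestor and $x$. In both cases there are at most $2^{L-a}$ choices for $x$.

The interval $(h_a,h_{a+1}]$ contains $3w2^a$ depths. Summing over $a$, the number of nodes $x\neq j$ satisfying (2) is at most

$$3wL2^L\le6L(L+1)^22^L/\sqrt\alpha\le k.\qquad\square$$

PROOF OF THEOREM 3.1. If $\alpha\le1/(4\Delta k^2)$, the upper bound follows from theorem 3.5. Otherwise $\log(1/\alpha)=O(\log k)$, and we apply theorem 3.2 with $\beta=4\Delta\sqrt\alpha$, for which $\lambda=\Lambda+O(1)$.

A path on $k+1$ nodes shows that $\mathrm{Hub}\ge k$. The other lower bound is trivial for bounded $\Lambda$. For large $\Lambda$, theorem 3.8 applies with $L=\Lambda-O(\log\Lambda)$. $\square$

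PROOF OF COROLLARY 4.1. Take the tree of theorem 3.8 for restart probability $\alpha'=(1+\alpha)/2$, with $L=\log k-O(\log\log k)$. To each node of degree $d$, attach $d$ new nodes, each with six pendant leaves. The original nodes now have degree at most 6, and the attached nodes have degree 7. Theorem 3.5 gives the first claim.

Now make the nodes of degree 7 into sinks. On the original nodes the matrix $M$ becomes $2D/(1-\alpha)-A=D/(1-\alpha')-A$, where $D$ and $A$ belong to the original tree. So the rankings are those of the original tree with restart probability $\alpha'$. $\square$

PROOF OF COROLLARY 4.2. The lower bound follows from the margin in (2), once $e^{(L+1)^2/2}>W^2$.

For the upper bound, suppose at most $k$ nodes outrank $j$ for query $i$ under the new score. Put $t=W^2s(i,j)$. Then $U=\{x:s(i,x)>t\}$ has at most $k$ nodes. If $U$ is nonempty, it contains $i$, and (P4) and (P2) give

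$$\sum_{x\notin U}d_x\,s(i,x)=1-\kappa\sum_{x\in U}d_x\,g(i,x)\le2k\Delta^2t/\alpha .$$

If $U$ is empty, the same bound holds because $t\ge s(i,i)\ge\alpha/\Delta$. Hence $|S_i|\le k+2k\Delta^2W^2/\alpha=O(k)$, and theorem 3.1 applies.

Finally, $PPV(i,x)$ and $f(i,x)$ are both within a factor $\Delta/\alpha$ of $s(i,x)$, and $f(i,\cdot)$ determines the ranking by $h_\alpha(i,\cdot)$. $\square$

PROOF OF COROLLARY 4.3. In a fixed graph, strict inequalities between hitting times persist for $h_\alpha$ when $\alpha$ is small enough. So the upper bound follows from theorem 3.5.

For the lower bound, take a complete binary tree with root $j$, depth $h$ and $m=2^h$ leaves. Extend each leaf by a path of length $n=\lfloor k/2\rfloor\ge2$. The tree has at most $2mn$ edges. In a tree, crossing an edge takes $2e+1$ expected steps, where $e$ is the number of edges on the starting side.

Let $i$ lie on one of the paths, and let $x$ lie $u$ steps down another. Their lowest common ancestor $v$ satisfies $H(j,v)\le4mnh$ and $H(x,v)\ge u(2n-u)\ge un$. Since hitting times to $i$ add at $v$, the inequality $H(x,i)\le H(j,i)$ forces $u\le4mh$.

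So at most $2m+n+4m^2h$ nodes $x$ satisfy that inequality. This is at most $k$ for some $m=\Theta(\sqrt{k/\log k})$, and there are $mn$ choices of $i$. $\square$

PROOF OF COROLLARY 4.4. Let $n_x(j)$ be the number of nodes ahead of $j$ in the list of $x$, counting $x$ itself, after ties are broken. Nodes $x$ and $y$ both join $j$ with probability at most $p(1-p)^{(n_x(j)+n_y(j))/2}$. For fixed $x$ the numbers $n_x(j)$ are distinct, so $\sum_jp(1-p)^{n_x(j)/2}\le2$. The expected size of the cluster of $x$ is therefore at most

$$3+2\sum_{k\ge1}\mathrm{Hub}(k,\alpha,\Delta)\,e^{-pk/2}.$$

For fixed $\alpha$, theorem 3.1 shows that the terms with $k>p^{-1}\log^3(1/p)$ contribute $o(1)$. The other terms sum to at most $(1/p)^{(1/2+o(1))\log(1/p)}$.

If $\alpha\le p^2$, then $\Lambda\le\log(4+pk)$. So $\mathrm{Hub}(k,\alpha,\Delta)\le(2k)^{O(1)}e^{pk/4}$, and the sum is $(1/p)^{O(1)}$.

For the lower bound, take the tree of theorem 3.8 with $k=\lfloor1/p\rfloor$ and the largest admissible $L$. Any two nodes both join the root with probability at least $p(1-p)^{2k}\ge p/16$. So the cluster of every node has expected size at least $2^{L(L+1)/2}p/16$. For fixed $\alpha$, this is $(1/p)^{(1/2-o(1))\log(1/p)}$. $\square$
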